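# A SHORT PROOF OF THE MINIMAL TOTALLY DUAL INTEGRAL SYSTEM FOR THE $b$-MATCHING POLYHEDRON

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cook and Pulleyblank independently determined the minimal totally dual integral system for the convex hull of the uncapacitated $b$-matchings of a loopless graph, where $b$ is any positive integral vector. Their theorem is proved here from first principles. The proof needs no earlier result of matching theory.

**1. Introduction.** A rational system $Ax\le h$ is *totally dual integral* (TDI) if the linear program

$$\min\{yh:\ yA=c,\ y\ge 0\}$$

attains its minimum at an integral vector whenever $c$ is integral and the minimum is finite. A TDI description of a combinatorial polyhedron gives a min-max theorem. A minimal one gives a min-max theorem in which no term can be spared.

The minimal TDI system for $b$-matchings was found by Cook [1] and by Pulleyblank [9]. Cook's proof starts from a larger system already known to be TDI [6], [8], [13]. It shrinks that system by means of Tutte's theorem on perfect $b$-matchings [14] and Pulleyblank's characterizations of $b$-critical and $b$-bicritical graphs [7], [8]. For minimality it calls on Pulleyblank's description of the facets [7]. The proof in [9] builds on the results of [8]. Cook and Pulleyblank [3] later derived the theorem from their characterization of the minimal systems for simple $b$-matchings.

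The proof below uses none of these results. A single lemma, proved by moving a unit of deficiency along an edge, supplies the induction step for dual integrality and also produces the critical and bicritical graphs. This leads directly to the small system. Minimality then follows by counting, with no need to identify facets.

Several ideas are borrowed. The closest argument is Schrijver's inductive proof of the theorem of Cunningham and Marsh [4] on 1-matchings (see [11] and [12, Chap. 25]). That proof lowers the weights at a node covered by every optimal matching. If there is no such node, it lowers all weights and argues as in Gallai's lemma [5]. For general $b$ the first step fails, and Lemma 2 is what replaces the dichotomy. Lemma 1 is the classical decomposition into alternating trails. The view that the essential inequalities are those that can be neither split nor enlarged appears in [2], [3], and the use of covers to test minimality is taken from [1].

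**2. TDI systems and convex hulls.** The only polyhedral fact needed is the following standard observation.

THEOREM 1. *Let $X$ be a finite nonempty set of integral solutions of the rational system $Ax\le h$. Suppose that for each integral $c$ there is an integral $y\ge0$ with $yA=c$ and $yh\le\max\{cx:x\in X\}$. Then $Ax\le h$ is TDI and defines the convex hull of $X$.*

*Proof.* By weak duality, $y$ is optimal and every solution $z$ of the system satisfies $cz\le\max\{cx:x\in X\}$. A point outside the convex hull of $X$ violates this inequality for some integral $c$. □

A TDI defining system for a polyhedron $P$ is *minimal* if deleting any one inequality leaves a system that is not TDI or does not define $P$.

**3. $b$-matchings.** Let $G$ be a finite graph with node set $VG$ and edge set $EG$. Parallel edges are allowed and loops are not. Each node $i$ carries a positive integer $b_i$. Write $\delta(i)$ for the set of edges at $i$ and $N(i)$ for the set of its neighbors. For $S\subseteq VG$, the induced subgraph is $G[S]$ and its edge set is $\gamma(S)$. As usual, $x(F)=\sum_{j\in F}x_j$, and $\chi^F$ is the incidence vector of $F$, with braces omitted for singletons. Put

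$$r(S)=\lfloor b(S)/2\rfloor .$$

A *$b$-matching* is a nonnegative integral vector $x=(x_j:j\in EG)$ whose *deficiency*

$$d_x(i)=b_i-x(\delta(i))$$

is nonnegative at every node. Its *size* is $x(EG)$, so that $d_x(VG)=b(VG)-2x(EG)$. The convex hull of the $b$-matchings is $P(G,b)$.

A connected graph with at least one edge is *$b$-critical* if for each node $i$ it has a $b$-matching with $d_x=\chi^i$. It is *$b$-bicritical* if for each node $i$ it has one with $d_x=2\chi^i$. Thus $b(VG)$ is odd in the first case and even in the second.

Neither kind of graph is bipartite, because for a bipartition $(X,Y)$ the number $d_x(X)-d_x(Y)$ does not depend on $x$. In particular, both have at least three nodes. For $b$-critical graphs connectivity is automatic, because $d_x(K)\equiv b(K)\pmod 2$ for the node set $K$ of any component. These definitions therefore agree with those of [1].

Call a component of $G$ *balanced* if it has exactly two nodes and they have the same $b$-value. Define the following families.

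- $\mathscr V$ consists of the nodes of balanced components, the nodes $i$ with $b(N(i))\ge b_i+2$, and the nodes $i$ with $b(N(i))=b_i+1$ and $\gamma(N(i))=\varnothing$.
- $\mathscr F$ consists of the sets $S$ for which $G[S]$ is $b$-critical and has no cutnode $v$ with $b_v=1$.
- $\mathscr B$ consists of the sets $S$ for which $G[S]$ is $b$-bicritical and no node $v\notin S$ with $b_v=1$ has a neighbor in $S$.

The system of [1, Theorem 10] is

$$x_j\ge0\qquad (j\in EG),\tag{3.1}$$

$$x(\delta(i))\le b_i\qquad (i\in\mathscr V),\tag{3.2}$$

$$x(\gamma(S))\le r(S)\qquad (S\in\mathscr F\cup\mathscr B).\tag{3.3}$$

The two nodes of a balanced component give the same inequality, which is counted once. Note that a $b$-matching satisfies $x(\delta(i))\le b_i$ and $x(\gamma(S))\le r(S)$ for all $i$ and $S$, whether listed or not.

**4. The minimal TDI system for $b$-matchings.** Let $\nu(c)$ be the maximum of $cx$ over all $b$-matchings, and call a $b$-matching *$c$-optimal* if it attains this value. Two $b$-matchings $x,x'$ are *close* if

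$$\sum_{i\in VG}|d_x(i)-d_{x'}(i)|\le2 .$$

Their sizes then differ by at most one.

LEMMA 1. *If a $b$-matching $x$ is not $c$-optimal, then $cx'>cx$ for some $b$-matching $x'$ close to $x$.*

*Proof.* Let $z$ be a $b$-matching with $cz>cx$. Take $|z_j-x_j|$ copies of each edge $j$, colored red if $z_j>x_j$ and blue otherwise. At each node, pair red ends with blue ends until one color runs out. The pairs link the copies into alternating trails, each with at most two unpaired ends.

For a trail $T$, form $x^T$ from $x$ by adding the red copies in $T$ and subtracting the blue ones. Then $x^T\ge0$, and only unpaired ends affect the degrees. If the degree of $i$ rises, then $i$ has an unpaired red end. It has $z(\delta(i))-x(\delta(i))$ such ends in all, so $x^T(\delta(i))\le z(\delta(i))\le b_i$. Hence $x^T$ is a $b$-matching close to $x$. The vectors $x^T-x$ sum to $z-x$, so $cx^T>cx$ for some $T$. □

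The next lemma is the heart of the proof.

LEMMA 2. *Let $G$ be connected with at least one edge, and let $c$ be positive and integral. Then at least one of the following holds.*

(a) *$\nu(c-\chi^{\delta(i)})=\nu(c)-b_i$ for some node $i$.*

(b) *$G$ is $b$-critical or $b$-bicritical, and $\nu(c-\chi^{EG})=\nu(c)-r(VG)$.*

*Proof.* Assume that (a) fails. Call a $b$-matching *lean* if it is $c$-optimal and, subject to this, of least size. Let $x$ be lean.

First, $x$ is also $(c-\chi^{EG})$-optimal. Otherwise Lemma 1 gives a $b$-matching $x'$ with

$$0\le cx-cx'<x(EG)-x'(EG)\le1,$$

so $x'$ is $c$-optimal and smaller than $x$. It therefore suffices to show that $G$ is $b$-critical or $b$-bicritical and that $d_x(VG)\le1$, since the latter means $x(EG)=r(VG)$.

Let $v$ be any node with $d_x(v)=0$. As (a) fails, $x$ is not $(c-\chi^{\delta(v)})$-optimal. Lemma 1 gives a $b$-matching $x'$ close to $x$ with

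$$0\le cx-cx'<d_{x'}(v)\le2 .$$

If $d_{x'}(v)=2$, then

$$d_{x'}=d_x+2\chi^v\quad\text{and}\quad cx'\ge cx-1.\tag{4.1}$$

If $d_{x'}(v)=1$, then $x'$ is $c$-optimal, and by parity the deficiency changes by one at exactly one other node $w$. It cannot rise there, since $x$ is lean. So in this case

$$d_{x'}=d_x+\chi^v-\chi^w\quad\text{and}\quad x'\text{ is lean}.\tag{4.2}$$

If $d_x=0$, then (4.2) is impossible. Hence (4.1) holds for every $v$, so $G$ is $b$-bicritical and (b) holds.

Now suppose that $d_x\ne0$. The key fact is that *in any lean $b$-matching, a unit of deficiency can be moved along any edge*. Precisely, if $x$ is lean, $d_x(u)>0$, and an edge $j$ joins $u$ to $v$, then some lean $b$-matching has deficiency vector $d_x-\chi^u+\chi^v$.

Indeed, since $c>0$, no $c$-optimal $b$-matching has positive deficiency at both ends of an edge. So $d_x(v)=0$, and there is an $x'$ as above. In case (4.1), take $x'+\chi^j$. In case (4.2), $x'$ has positive deficiency at $v$ and hence none at $u$. This forces $w=u$, and $x'$ itself will do.

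If $d_x(VG)\ge2$, leave one unit of deficiency at a node $u$ and move another, edge by edge, to a neighbor of $u$. This gives a $c$-optimal $b$-matching with positive deficiency at both ends of an edge, a contradiction. Hence $d_x(VG)=1$. The single unit can be moved to any node, so $G$ is $b$-critical. □

A *cover* of an integral vector $c$ is a list of inequalities from (3.2) and (3.3), with repetition allowed, whose coefficient vectors sum to at least $c$. Its *weight* is the sum of their right-hand sides. Covers are just the integral dual solutions for (3.1)–(3.3), since the multipliers of (3.1) absorb any excess.

THEOREM 2. *For every loopless graph $G$ and positive integral $b$, the system* (3.1)–(3.3) *is TDI and defines $P(G,b)$.*

*Proof.* By Theorem 1, it is enough to show that each integral $c$ has a cover of weight at most $\nu(c)$. Raising negative entries to zero does not change $\nu(c)$, so only vectors $c\ge0$ need be considered. Choose a counterexample $c\ge0$ with $\nu(c)$ least and, subject to this, with $c(EG)$ greatest. This is possible because $c_j\le\nu(c)$ for all $j$. Then $c\ne0$, and $c$ can be neither split nor enlarged:

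(4.3) *If $a^1,\dots,a^k$ are nonnegative integral vectors with $c\le\sum_t a^t$ and $\sum_t\nu(a^t)\le\nu(c)$, then one of them is $c$ and the rest are zero.*

To see this, discard the zero vectors, so that each $\nu(a^t)\ge1$. If two or more remain, each has $\nu(a^t)<\nu(c)$. If one remains and it differs from $c$, it has a larger coordinate sum than $c$. In either case no $a^t$ is a counterexample, and their covers combine into a cover of $c$ of weight at most $\nu(c)$. This proves (4.3).

Let $H$ be the graph formed by the edges $j$ with $c_j>0$ and their ends, and let $S=VH$. Applying (4.3) to the restrictions of $c$ to the components of $H$ shows that $H$ is connected. For vectors supported on $EH$, the value of $\nu$ is the same in $H$ as in $G$. Apply Lemma 2 to $H$. Below, $\delta$, $\gamma$ and $N$ continue to refer to $G$.

*Case* (a). For some $i\in S$, the vector $c'=c-\chi^{\delta(i)\cap EH}$ has $\nu(c')=\nu(c)-b_i$. Since $c\le c'+\chi^{\delta(i)}$, (4.3) gives $c=\chi^{\delta(i)}$ and $c'=0$, whence $\nu(c)=b_i$. As $c$ is a counterexample, $i\notin\mathscr V$. This leaves two possibilities.

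- $b(N(i))\le b_i$. Apply (4.3) to $c\le\sum_{v\in N(i)}\chi^{\delta(v)}$. It shows that $i$ has a single neighbor $v$, and that $\delta(v)=\delta(i)$. Also $b_i=\nu(c)\le b_v\le b_i$. So $i$ lies in a balanced component, contrary to $i\notin\mathscr V$.
- $b(N(i))=b_i+1$ and $\gamma(N(i))\ne\varnothing$. Then $U=N(i)\cup\{i\}$ has $r(U)=b_i$ and $\gamma(U)\supsetneq\delta(i)$, contrary to (4.3).

*Case* (b). The graph $H$, and hence $G[S]$, is $b$-critical or $b$-bicritical, and $c'=c-\chi^{EH}$ has $\nu(c')=\nu(c)-r(S)$. As before, (4.3) gives $c=\chi^{\gamma(S)}$ and $\nu(c)=r(S)$, so $S\notin\mathscr F\cup\mathscr B$. Again there are two possibilities.

- $G[S]$ is $b$-bicritical, and some $v\notin S$ with $b_v=1$ has a neighbor in $S$. Then $U=S\cup\{v\}$ has $r(U)=r(S)$ and $\gamma(U)\supsetneq\gamma(S)$, contrary to (4.3).
- $G[S]$ is $b$-critical and has a cutnode $v$ with $b_v=1$. Write $S=A\cup B$, where $A\cap B=\{v\}$ and the nonempty sets $\gamma(A),\gamma(B)$ partition $\gamma(S)$. A $b$-matching of $G[S]$ with $d_x=\chi^v$ uses no edge at $v$, so $b(A)-1$ and $b(B)-1$ are even. Hence $r(A)+r(B)=r(S)$, contrary to (4.3). □

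The proof of minimality uses the inequality

$$r(A\cup B)\le r(A)+r(B)\qquad\text{if }A\cap B\ne\varnothing,\tag{4.4}$$

which holds because $b(A\cup B)\le b(A)+b(B)-1\le2r(A)+2r(B)+1$.

THEOREM 3 (Cook [1], Pulleyblank [9]). *For every loopless graph $G$ and positive integral $b$, the system* (3.1)–(3.3) *is a minimal TDI defining system for $P(G,b)$.*

*Proof.* By Theorem 2, only minimality remains. The inequality $x_j\ge0$ is needed, since $-\chi^j$ satisfies all the others.

Suppose that deleting an inequality $x(F)\le\beta$ of (3.2) or (3.3) leaves a TDI defining system. Then $\chi^F$ has a cover of weight at most $\beta$ that avoids this inequality. Drop repetitions, and drop the members that involve no edge of $F$. What remains is indexed by sets $Q\subseteq\mathscr V$ and $\mathscr T\subseteq\mathscr F\cup\mathscr B$ with

$$b(Q)+\sum_{R\in\mathscr T}r(R)\le\beta.\tag{4.5}$$

Each edge of $F$ has an end in $Q$ or lies inside a member of $\mathscr T$. So every $b$-matching $x$ satisfies

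$$d_x(Q)+\sum_{R\in\mathscr T}\bigl(r(R)-x(\gamma(R))\bigr)\le\beta-x(F),\tag{4.6}$$

where all terms on the left are nonnegative. In what follows, $b$-matchings of subgraphs are extended to $G$ by zeros.

*Case* 1: $F=\delta(i)$ and $\beta=b_i$, with $i\in\mathscr V$. The edges of a balanced component occur in only one inequality of (3.2) and (3.3), so $i$ is not in such a component. Hence $b(N(i))>b_i$. Since $i\notin Q$, (4.5) shows that $\mathscr T\ne\varnothing$. All members of $\mathscr T$ contain $i$, and their union $U$ satisfies $Q\cup U\supseteq N(i)\cup\{i\}$. By (4.4) and (4.5),

$$2b_i+1\le b_i+b(N(i))\le b(Q)+b(U)\le2b(Q)+2r(U)+1\le2b_i+1 .$$

Equality holds throughout, so $b(N(i))=b_i+1$ and $U\subseteq N(i)\cup\{i\}$. As $i\in\mathscr V$, it follows that $\gamma(N(i))=\varnothing$, so $G[U]$ is bipartite. But $G[U]$ contains a $b$-critical or $b$-bicritical graph, a contradiction.

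*Case* 2: $F=\gamma(S)$ and $\beta=r(S)$, with $S\in\mathscr B$. For $v\in S$, take a $b$-matching of $G[S]$ with deficiency vector $2\chi^v$. The right side of (4.6) is then 1. On the left, $v$ would contribute 2 if it were in $Q$, and each $R\in\mathscr T$ containing $v$ contributes at least 1. Thus $Q=\varnothing$, and no node of $S$ lies in two members of $\mathscr T$.

Since $G[S]$ is connected, a single $R\in\mathscr T$ contains $S$. Now $R\ne S$ and $r(R)\le r(S)$, so $R=S\cup\{u\}$ with $b_u=1$. As $G[R]$ is connected, $u$ has a neighbor in $S$, contrary to $S\in\mathscr B$.

*Case* 3: $F=\gamma(S)$ and $\beta=r(S)$, with $S\in\mathscr F$. For $v\in S$, a $b$-matching of $G[S]$ with deficiency vector $\chi^v$ makes the right side of (4.6) zero. Hence $Q=\varnothing$. Since $b(S)$ is odd, every proper superset $R$ of $S$ has $r(R)>r(S)$. So no member of $\mathscr T$ contains $S$, and $|\mathscr T|\ge2$.

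List the sets $R\cap S$ for $R\in\mathscr T$. Each has at least two nodes, and every edge of $G[S]$ lies inside one of them. By connectivity, any such list with two or more members has two that intersect. Replace intersecting pairs by their unions until exactly two sets $A,B$ remain. Then $A\cup B=S$ and $A\cap B\ne\varnothing$, and (4.4) and (4.5) give $r(A)+r(B)\le r(S)$. Therefore

$$b(A\cap B)=b(A)+b(B)-b(S)\le(2r(A)+1)+(2r(B)+1)-(2r(S)+1)\le1 .$$

So $A\cap B$ is a single node $v$ with $b_v=1$. No edge joins the nonempty sets $A-\{v\}$ and $B-\{v\}$. Thus $v$ is a cutnode of $G[S]$, contrary to $S\in\mathscr F$. □

When $b_i=1$ for all $i$, the family $\mathscr B$ is empty, and Theorem 2 becomes the theorem of Cunningham and Marsh [4].

By a theorem of Schrijver [10], a rational polyhedron of full dimension has exactly one minimal TDI defining system with an integral coefficient matrix. The polytope $P(G,b)$ has full dimension, since it contains the origin and all unit vectors. So (3.1)–(3.3) is that system.
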